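# Optimal Data-Independent Coresets for Neural Pruning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-independent coreset replaces a weighted sum of neurons by a few reweighted ones, with small additive error on every input in a ball of $\mathbb R^d$. We determine the best possible trade-off between size and error for the class of Lipschitz activations, and for each class of activations with $s$ bounded derivatives. The upper and lower bounds match for all sizes and all dimensions, up to a factor that depends only on $s$. The upper bound is attained in polynomial time and extends to whole layers. For Lipschitz activations, the sampling size $\varepsilon^{-2}$ is optimal exactly when $d=\Omega(\log^2(1/\varepsilon))$.

**Index Terms:** Structured Pruning; Coreset; Discrepancy; Lower Bounds

## I. Introduction

Structured pruning makes a network cheaper by deleting whole neurons. Mussay et al. [1] treated this as a coreset problem. Given neurons $P\subset\mathbb R^d$, outgoing weights $w$ and an activation $\phi$, one seeks new weights $u$ on at most $m$ of the neurons such that
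$$\Big|\sum_{p\in P}(w(p)-u(p))\,\phi(p^Tx)\Big|\le\varepsilon$$
for every input $x$ in a ball. Normalize the radii, the total weight and the activation to be of order one. The main theorem of [1] then says that $O(d/\varepsilon^2)$ sampled neurons suffice for non-decreasing $\phi$.

Two better bounds are known for Lipschitz activations: the dimension-free error $O(m^{-1/2})$, and the error $O(\sqrt{d+\log m}\;m^{-1/2-1/d})$ of stratified sampling. The second improves on the first only when $m\ge d^{\Omega(d)}$. We show that neither is optimal in general, and we find the optimum.

Put $\ell=\lceil\ln(1+m/d)\rceil$. Over activations with $s\ge1$ bounded derivatives, the worst-case error of the best coreset of size $m$ has the following order, with constants that depend only on $s$.

| Range | Optimal error |
|---|---|
| $\ell\le\sqrt d$ | $\ell^{1-s}\,m^{-1/2}$ |
| $\sqrt d\le\ell\le d$ | $\sqrt{d\ln(1+\ell^2/d)}\;\ell^{-s}\,m^{-1/2}$ |
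| $\ell\ge d$ | $\sqrt{d\ln(1+d)}\;d^{-s}\,m^{-1/2-s/d}$ |

The result has four features.

**Matching bounds:** No logarithm and no factor of $d$ is lost (Theorems 7 and 9). The lower bound holds under the hypotheses of [1], with positive weights and a non-negative, non-decreasing activation. It allows the coreset arbitrary real weights.

**A threshold for sampling:** For $s=1$, the optimal size falls below the order $\varepsilon^{-2}$ as soon as $\log(1/\varepsilon)\gg\sqrt d$ (Corollary 10).

**Efficient construction:** The coreset is found in expected polynomial time without any data. One set of neurons can serve all outputs of a layer.

**Specific activations:** The hardest activation in Theorem 7 depends on $s$, $m$ and $d$. For ReLU itself, our size is optimal within a factor $O(\sqrt{\log(1/\varepsilon)})$ once $d$ exceeds a constant multiple of $\log(1/\varepsilon)$. For the discontinuous binary activation, the factor $d$ in [1] cannot be removed (Theorem 11).

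## II. Related Work

### A. Coreset-Based Pruning

Baykal et al. [2] prune by sampling with probabilities estimated from data. Mussay et al. [1] remove the dependence on data, and Tukan et al. [3] derive sampling probabilities from convex geometry.

The size in [1, Theorem 7] is printed as $O(t\varepsilon^{-2}(d\log t+\log(1/\delta)))$. Here $t=\phi(\alpha\beta)\sum_pw(p)$, and $\alpha,\beta$ bound the norms of the neurons and inputs. The first power of $t$ cannot be correct for large $t$. With $d=3$ and $m=O(t\log t)$, our Theorem 7 gives error $\Omega(tm^{-5/6})$, which is unbounded. We therefore compare with the scale-invariant form $O(t^2\varepsilon^{-2}(d+\log(1/\delta)))$.

### B. Sampling vs. Discrepancy

**Sampling.** The dimension-free error $O(m^{-1/2})$ follows from symmetrization and the contraction principle [4]. Klusowski and Barron [5], following Makovoz [6], proved the stratified bound above; they state it for $\ell_1$-bounded neurons on the cube. Mhaskar [7] obtained $O(\sqrt{\log m}\;m^{-1/2-s/d})$ for $s$-smooth kernels, and Mhaskar and Mao [8] made the constant polynomial in $d$. These are the closest upper bounds that we know. We remove $\sqrt{\log m}$, find the exact order of the constant, which tends to zero with $d$, and settle the range $m\le e^d$.

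**Discrepancy.** For ReLU in fixed dimension, work on zonoids by Matoušek [9] and Siegel [10] gives the optimal error $C(d)m^{-1/2-3/(2(d-1))}$. It exploits piecewise linearity, and for that activation it is stronger than our general bound when $m$ is very large in terms of $d$. Reis and Rothvoss [11] obtain $O(d/\varepsilon^2)$ terms for multiplicative approximation of $\sum_p|p^Tx|$.

Our algorithm uses the partial coloring walk of Lovett and Meka [12], inside a support reduction and chaining scheme like those of [9], [10]. The use of tensor powers comes from Karnin and Liberty [13], who treat analytic functions. Low and high degrees are also handled separately in work on attention [14].

### C. Lower Bounds

Spherical harmonics give sharp lower bounds for zonoids in fixed dimension [15]. Li, Wang and Woodruff [16] show that sketching $\sum_p|p^Tx|$ takes $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ bits when $d=\Omega(\log(1/\varepsilon))$.

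We borrow from [5], [6], [17] the idea of packing a convex hull with combinations of nearly orthogonal ridge functions. To obtain the exact dependence on $d$, we arrange these functions in clusters and draw the neurons from a Gaussian with two scales.

## III. Method

Section III-A fixes notation and lists the known results that we use. Section III-B describes the algorithm, and Section III-C proves the matching bounds. Sections III-D and III-E treat convolutional layers and two specific activations.

### A. Background

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $s\ge1$ be an integer. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend only on $s$. The letter $g$ denotes a standard Gaussian vector. Running times are for fixed $s$, and assume exact real linear algebra and evaluation of $\phi$.

**Definition 1 (Activation class).** $\Phi_s$ is the set of $\phi:[-1,1]\to\mathbb R$ such that $|\phi^{(j)}|\le1$ for $0\le j<s$ and $\phi^{(s-1)}$ is $1$-Lipschitz.

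For general radii $\alpha,\beta$, apply our results to $r\mapsto\phi(\alpha\beta r)/\Lambda$, where $\Lambda$ is chosen to put this function in $\Phi_s$. All errors are then multiplied by $\Lambda$. This covers every activation listed in [1] except the binary one. For ReLU, $s=1$ and $\Lambda=\alpha\beta=\phi(\alpha\beta)$, as in [1]. For saturating activations, $\Lambda$ can exceed $\phi(\alpha\beta)$.

**Definition 2 (Optimal error).** Let
$$\mathrm{err}_\phi(m,d)=\sup_{(P,w)}\ \min_u\ \sup_{x\in\mathbb B}\Big|\sum_{p\in P}(w(p)-u(p))\phi(p^Tx)\Big|.$$
Here $P\subset\mathbb B$ is finite, $w$ is positive with sum one, and $u:P\to\mathbb R$ has at most $m$ non-zero values.

For $z>0$ define
$$\ell=\lceil\ln(1+z/d)\rceil,\quad k=\min\{\ell,d\},\quad K=ke^{\ell/k-1},\quad D=d\ln(1+k^2/d).\tag{1}$$
With $z=m$, put
$$\mathcal E_s(m,d)=K^{-s}\sqrt{D/m}.$$
This has the order shown in the table. The following facts are immediate from (1) and the monotonicity of $\ln(1+r)/r$.

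- **(F1)** $1\le K\le e^{\ell-1}\le1+z/d$, and $D\ge\ln2$.
- **(F2)** $K$ and $D$ are non-decreasing in $z$, while $\sqrt D/K$ is non-increasing. Doubling $z$ multiplies $K$ by at most $e$.
- **(F3)** If $\ell\ge2$, then $e^{\ell-1}\le2z/d$.

**Theorem 3 (Partial coloring [12, Theorem 4 and Section 5]).** Let $v_1,\dots,v_M\in\mathbb R^n$ and $0<\zeta<0.1$. Let the thresholds $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le n/16$. There is a random walk from $0$, running in time $\mathrm{poly}(M,n,1/\zeta)$, that with probability at least $0.1$ ends at a point $\chi\in[-1,1]^n$ such that

- $|\langle\chi,v_j\rangle|\le\lambda_j\|v_j\|$ for every $j$, and
- at least $n/2$ coordinates of $\chi$ have absolute value at least $1-\zeta$.

The walk has a fixed number $T$ of steps. Given the past, each step is $\sqrt{16/(3T)}$ times a standard Gaussian vector in some subspace.

We always repeat the walk until it succeeds. By the description of the steps, and since conditioning on success costs a factor of at most $10$,
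$$\mathbb E\,e^{\langle\chi,a\rangle}\le10\,e^{8\|a\|^2/3}\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$

For a bounded set $T\subset\mathbb R^n$, let $G(T)=\mathbb E\sup_{a\in T}\langle g,a\rangle$ be its Gaussian width and $\mathrm{rad}(T)=\sup_{a\in T}\|a\|$ its radius.

**Theorem 4 (Suprema of random processes [18, Chapters 7 and 8]).**

1. (Talagrand.) If $\chi$ satisfies (2) and $\delta\in(0,1)$, then with probability at least $1-\delta$,
$$\sup_{a\in T}|\langle\chi,a\rangle|\lesssim G(T)+\mathrm{rad}(T)\sqrt{\ln(2/\delta)}.$$
2. (Sudakov–Fernique.) If $f$ is $\lambda$-Lipschitz, then $G(f(T))\le\lambda G(T)$.
3. (Dudley.) If $T$ is covered by $\mathcal N(r)$ balls of radius $r$ for each $r>0$, then $G(T)\lesssim\int_0^{\mathrm{rad}(T)}\sqrt{\ln\mathcal N(r)}\,dr$.

**Theorem 5 (Jackson's theorem, simultaneous form; see [19]).** For $\phi\in\Phi_s$ and an integer $J\ge0$, there is a polynomial $Q$ of degree at most $J$ such that, on $[-1,1]$,
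$$|\phi-Q|\lesssim(J+1)^{-s},\qquad\mathrm{Lip}(\phi-Q)\lesssim(J+1)^{1-s}.$$

This form follows from the trigonometric theorem. Extend $\phi$ to $[-2,2]$ by its Taylor polynomials of degree $s-1$ at $\pm1$. Then apply a de la Vallée Poussin operator to $\phi(2\cos\theta)$. The operator gives near-best approximations and commutes with differentiation, and $2\cos\theta$ is bi-Lipschitz on $[\pi/3,2\pi/3]$.

### B. Neural Pruning by Partial Coloring

The algorithm works in rounds. Each round multiplies the weights of the $n$ lightest neurons by $1+\chi_j$, for a partial coloring $\chi$, so that a constant fraction of them nearly vanish.

We can require $\chi$ to be orthogonal to a subspace of dimension proportional to $n$. This suffices to make the contribution of a polynomial of degree about $K$ negligible, even when such polynomials have far more than $n$ monomials. The rest of $\phi$ has size $K^{-s}$, and controlling it on all inputs costs a factor $\sqrt D$.

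We state the algorithm for $q$ neurons in the next layer, with weight functions $w_1,\dots,w_q$. A single neuron is the case $q=1$.

> **Algorithm 1.**
>
> **Input:** a finite set $P\subset\mathbb B$, weights $w_1,\dots,w_q:P\to\mathbb R$, a size $m\ge1$, and $\phi\in\Phi_s$.
>
> **Output:** a set $C\subseteq P$ and weights $u_1,\dots,u_q$ supported on $C$.
>
> 1. If $m<128$, return the empty set and zero weights.
> 2. Set $v(p)=\max_i|w_i(p)|$. Discard the points with $v(p)=0$, and fix $a_i(p)=w_i(p)/v(p)$.
> 3. While the support of $v$ has size $n'>m$:
>    - Let $p_1,\dots,p_n$ be its $n=\lceil n'/2\rceil$ lightest points, and let $\zeta=n^{-s-1}$.
>    - Draw $\chi$ from Lemma 8, with $\bar v=(v(p_j))_j$ and $c_{ij}=n\,v(p_j)a_i(p_j)/\sum_pv(p)$.
>    - Replace $\chi$ by $-\chi$ if necessary, so that $\chi_j\le-1+\zeta$ for at least $n/4$ indices.
>    - Set $v(p_j)=0$ for those indices. Multiply the other $v(p_j)$ by $1+\chi_j$.
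> 4. Return $C=\mathrm{supp}(v)$ and $u_i=a_iv$.

### C. Main Theoretical Results

We begin with what no coreset can achieve. The following lemma turns $N$ nearly orthogonal clusters of $M$ functions each into a lower bound.

**Lemma 6.** For every $\kappa\in(0,1)$ there is $c=c(\kappa)\in(0,1)$ with the following property. Let $\phi$ be bounded and measurable on $[-1,1]$, and let $p$ be an atomless random vector in $\mathbb R^d$ with $\Pr[\|p\|>1]\le c$.

Let $\psi_{b,y}$, for $b\in[N]$ and $y\in[M]$ with $M\ge2$, be functions of $p$. Suppose that each equals $\int_{\mathbb B}\phi(p^Tx)\,d\nu_{b,y}(x)$ whenever $\|p\|\le1$, where $\nu_{b,y}$ is a signed measure of total variation at most $\Gamma$. Suppose also that, for some $\sigma>0$:

- **(a)** $\mathbb E\big(\sum_b\psi_{b,y_b}^2\big)^2\le N^2\sigma^4$ for all $y_1,\dots,y_N$;
- **(b)** $\mathbb E(\psi_{b,y}-\psi_{b,y'})^2\ge\kappa\sigma^2$ for all $b$ and all $y\ne y'$;
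- **(c)** $\sum_{b'\ne b}\max_{y,y'}|\mathbb E\,\psi_{b,y}\psi_{b',y'}|\le\kappa\sigma^2/8$ for all $b$.

Then $\mathrm{err}_\phi(m,d)\ge c\sigma/(\Gamma\sqrt N)$ whenever $1\le m\le cN\ln M$.

*Proof.* Put $H=N\ln M$.

**A separated family of functions:** A Hamming ball of radius $N/8$ in $[M]^N$ has at most $2^{0.55N}M^{N/8}\le M^{3N/4}$ words. A greedy choice therefore gives at least $e^{H/4}$ words at pairwise distance at least $N/8$. To each such word $(y_b)$ associate
$$F=\frac1{\sigma\sqrt N}\sum_b\epsilon_b\psi_{b,y_b},$$
with signs $\epsilon_b$ common to all words.

For random signs, (a) gives $\mathbb E_\epsilon\|F\|_{L^4}^4\le3$. Fix signs for which at least half of the words have $\|F\|_{L^4}\le2$, and keep those words. For two of them, (b) and (c) give
$$\|F-F'\|_{L^2}^2\ge\frac1{\sigma^2N}\cdot\frac N8\Big(\kappa\sigma^2-4\cdot\frac{\kappa\sigma^2}8\Big)=\frac\kappa{16}.$$
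Let $a=2^{-19}\kappa^2$ and take $c\le a$. By the Paley–Zygmund inequality, $(F-F')^2\ge\kappa/32$ with probability at least $2a$. Hence this inequality and $\|p\|\le1$ hold together with probability at least $a$.

**Passing to finitely many neurons:** Draw $n=\lceil32H/a\rceil$ independent copies $p_j$ of $p$. Associate with $F$ the vector $f\in\mathbb R^n$ with entries $F(p_j)\mathbf 1[\|p_j\|\le1]/\sqrt n$.

Put $\theta=a\kappa/64$. By Chernoff's bound, a given pair has $\|f-f'\|^2<\theta$ with probability at most $e^{-an/8}\le e^{-4H}$. There are at most $e^{2H}$ pairs, so all are separated with probability at least $3/4$. By Markov's inequality, the average of $\|f\|^2$ over the family is at most $8$ with probability at least $1/2$. We can thus fix distinct points $p_j$ and a subfamily $\mathcal F$ such that
$$|\mathcal F|\ge e^{H/4}/4,\qquad\|f\|\le4,\qquad\|f-f'\|^2\ge\theta\quad(f\ne f').$$

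Define the seminorm $|v|_*=\max_{f\in\mathcal F}|\langle v,f\rangle|$. Then $|f|_*\le16$ and $|f-f'|_*\ge\theta/2$ for distinct members of $\mathcal F$. If $v$ is supported on $\{j:p_j\in\mathbb B\}$, the integral representation gives
$$|v|_*\le\frac{\Gamma\sqrt N}{\sigma\sqrt n}\,\sup_{x\in\mathbb B}\Big|\sum_jv_j\phi(p_j^Tx)\Big|.\tag{3}$$

**Counting coresets:** Let $E=\mathrm{err}_\phi(m,d)$. Regard $f\in\mathcal F$ as a weight vector, with $\|f\|_1\le4\sqrt n$. Take optimal coresets of its positive and negative parts. By (3), their difference $u_f$ is a $2m$-sparse vector with
$$|f-u_f|_*\le4\Gamma\sqrt N\,E/\sigma.$$

Suppose that the right side is at most $\theta/8$. Then the vectors $u_f$ are $\theta/4$-separated and satisfy $|u_f|_*\le17$. The volume bound in each coordinate subspace of dimension $2m$ gives
$$e^{H/4}/4\le\binom n{2m}\Big(\frac{137}\theta\Big)^{2m}\le\Big(\frac{137en}{2m\theta}\Big)^{2m}.$$
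Since $n\le33H/a$ and $m\le cH$, the right side is at most $e^{H/8}$ when $c$ is small in terms of $\kappa$. As $H\ge1/c$, this is a contradiction for small $c$. Hence $E>\theta\sigma/(32\Gamma\sqrt N)$. ∎

**Theorem 7 (Lower bound).** For all $s,d,m\ge1$ there is a non-negative, non-decreasing $\phi\in\Phi_s$ with
$$\mathrm{err}_\phi(m,d)\gtrsim\mathcal E_s(m,d).$$

*Proof.* If $m<d$, we work in a subspace of dimension $m$, since $\mathcal E_s(m,d)\asymp m^{-1/2}\asymp\mathcal E_s(m,m)$. So assume $m\ge d$. Use the parameters (1) at $z=m$, and let $c=c(1/48)$ be given by Lemma 6.

**The clusters:** Put $R=k/\sqrt d\le\sqrt k$ and $\tau=\min\{1,R\}$. By volume, $R\mathbb B$ contains a $\tau/2$-separated set $Y$ of $M=\lceil(2R/\tau)^d\rceil$ points. Considering $R\le1$ and $R>1$ separately gives
$$\tau^2\ln M\asymp D,\qquad d\lesssim\ln M\lesssim d\ell\lesssim m.$$
Hence $N=\lceil m/(c\ln M)\rceil$ satisfies $N\asymp m/\ln M\lesssim e^\ell$.

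Let $\Delta=A\sqrt k$, where $A\ge4$ is an absolute constant fixed below. In the span of the first $k$ coordinates, choose $N$ centers $b$ that are $\Delta$-separated and lie in the ball of radius $\Delta N^{1/k}$ around $2\Delta N^{1/k}e_1$. They exist by volume, and the $2N$ points $\pm b$ are also $\Delta$-separated. For $y\in Y$ set
$$\psi_{b,y}=\cos(g^T(b+y))-\cos(g^Tb).$$
We check (a)–(c) with $\sigma=2\tau$ and $\kappa=1/48$. Write $\gamma(\xi)=\mathbb E\cos(g^T\xi)=e^{-\|\xi\|^2/2}$.

**Condition (a):** Since $|\psi_{b,y}|\le\min\{2,|g^Ty|\}$, we have $\|\psi_{b,y}\|_{L^4}\le2\tau$. Now apply the triangle inequality in $L^2$ to $\sum_b\psi_{b,y_b}^2$.

**Condition (b):** Let $\xi=b+y$ and $\xi'=b+y'$. Then $\|\xi-\xi'\|\ge\tau/2$ and $\|\xi+\xi'\|\ge6$. By the AM–GM inequality,
$$\begin{aligned}\mathbb E(\psi_{b,y}-\psi_{b,y'})^2&=1+\tfrac12\gamma(2\xi)+\tfrac12\gamma(2\xi')-\gamma(\xi-\xi')-\gamma(\xi+\xi')\\&\ge(1-\gamma(\xi-\xi'))(1-\gamma(\xi+\xi'))\ge\tau^2/12.\end{aligned}$$

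**Condition (c):** For $b\ne b'$, the correlation $\mathbb E\,\psi_{b,y}\psi_{b',y'}$ is the average, over the two signs, of the mixed second difference of $\gamma$ at $b\pm b'$ with steps $y$ and $\pm y'$.

Since $\Delta\ge4R$, the parallelogram spanned by these steps lies in $\{\xi:\|\xi\|\ge\|b\pm b'\|/2\}$. Both $\gamma(\xi)$ and $\|\nabla^2\gamma(\xi)\|$ are at most $(1+\|\xi\|^2)\gamma(\xi)\le2e^{-\|\xi\|^2/4}$. The difference is therefore at most $2\min\{4,R^2\}e^{-\|b\pm b'\|^2/16}$ in absolute value.

At most $(2j+3)^k$ of the points $\pm b'$ lie within distance $(j+1)\Delta$ of $b$. So the sum in (c) is at most
$$4\tau^2\sum_{j\ge1}\big((2j+3)e^{-j^2A^2/16}\big)^k,$$
which is at most $\kappa\sigma^2/8$ for a sufficiently large absolute $A$.

**The neurons and the activation:** Let $S$ be diagonal, with first $k$ entries $\sqrt k$ and remaining entries $\sqrt d$. Put $B=\sqrt{2/c}$ and $p=S^{-1}g/B$. Then $\mathbb E\|p\|^2\le c$, so $\Pr[\|p\|>1]\le c$. Define
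$$\omega=4ABkN^{1/k},\qquad\phi(r)=\tfrac14\big(2+r+\omega^{-s}\cos\omega r\big).$$
We have $1\le\omega\lesssim K$. On $[-1,1]$, the function $\phi$ is non-negative, non-decreasing, and belongs to $\Phi_s$.

For $\xi\in\{b,b+y\}$,
$$\|S\xi\|\le\sqrt k\,\|b\|+\sqrt d\,R\le4AkN^{1/k}.$$
Thus $x=BS\xi/\omega$ lies in $\mathbb B$, and $\omega p^Tx=g^T\xi$. Since $\phi(r)+\phi(-r)=1+\frac12\omega^{-s}\cos\omega r$, each $\psi_{b,y}$ is a combination of four functions $\phi(p^Tx)$, with $\Gamma=8\omega^s$.

**Combining the estimates:** Lemma 6 gives
$$\mathrm{err}_\phi(m,d)\gtrsim\frac{\tau}{\omega^s\sqrt N}\gtrsim K^{-s}\sqrt{\frac{\tau^2\ln M}m}\asymp\mathcal E_s(m,d).\qquad∎$$

We now show that Algorithm 1 attains this bound. The next lemma analyzes one round.

**Lemma 8.** Let $n\ge64$, $p_1,\dots,p_n\in\mathbb B$, $\bar v\in\mathbb R^n$ and $\phi\in\Phi_s$. Let $c_{ij}\in[-1,1]$ for $i\in[q]$ and $j\in[n]$. Use the parameters (1) at $z=n/q$.

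In expected polynomial time one can draw $\chi\in[-1,1]^n$ that is orthogonal to $\bar v$ and has at least $n/2$ coordinates of absolute value at least $1-n^{-s-1}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\max_{i\in[q]}\sup_{x\in\mathbb B}\Big|\sum_j\chi_jc_{ij}\phi(p_j^Tx)\Big|\lesssim K^{-s}\sqrt{n\,(D+\ln(q/\delta))}.$$

*Proof.* For a function $f$ on $[-1,1]$, write $f_i(x)=(c_{ij}f(p_j^Tx))_{j\le n}\in\mathbb R^n$.

**Bound on the polynomial part:** We construct a subspace $V$ with $\dim V\le n/64$, a polynomial $Q$, and a number $\eta\asymp K^{-s}$ with the following two properties. Here $\Pi$ is the orthogonal projection onto $V^\perp$.

- **(i)** $h=\phi-Q$ satisfies $|h|\le\eta$ and $\mathrm{Lip}(h)\le\eta K$.
- **(ii)** On $\mathbb B$, each map $x\mapsto\Pi Q_i(x)$ has norm and Lipschitz constant $\lesssim\eta\sqrt{n/d}$.

If $\ell=1$, then $K=1$, and we take $Q=0$ and $V=\{0\}$. In the other two cases we choose a degree $J$ with $J+1\asymp K$ and take $Q$ from Theorem 5, which gives (i).

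Suppose that $2\le\ell\le8d$, so that $K\asymp\ell$. Let $J=\lfloor\ell/4\rfloor$. Let $A_{ir}$ be the matrix with rows $c_{ij}p_j^{\otimes r}$, and let
$$W=\sum_{i=1}^q\sum_{r=0}^JA_{ir}A_{ir}^T.$$
This $n\times n$ matrix can be computed from the inner products of the $p_j$, and its trace is at most $nq(J+1)$. Let $V$ be spanned by its eigenvectors with eigenvalue above $64q(J+1)$. Then $\dim V\le n/64$ and $\|\Pi A_{ir}\|\le8\sqrt{q(J+1)}$.

We have $Q_i(x)=\sum_r\mu_rA_{ir}x^{\otimes r}$, where $\mu_r$ are the coefficients of $Q$. By Bernstein's growth inequality, $|Q|\le(1+\sqrt2)^J\sup_{[-1,1]}|Q|$ on the complex unit disc. Cauchy's estimate gives $|\mu_r|\lesssim e^J$. The map $x\mapsto x^{\otimes r}$ is $r$-Lipschitz on $\mathbb B$, and (F3) gives $q\lesssim e^{-\ell}n/d$. So both quantities in (ii) are
$$\lesssim\sqrt q\,(J+1)^{5/2}e^J\lesssim\sqrt{n/d}\;\ell^{5/2}e^{-\ell/4}\lesssim K^{-s}\sqrt{n/d}.$$

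Suppose that $\ell>8d$. Let $J=\lfloor de^{\ell/d-8}\rfloor\ge d$. Let $V$ be spanned by the vectors $(c_{ij}U(p_j))_j$, for all $i$ and all $d$-variate monomials $U$ of degree at most $J$. Then $\Pi Q_i=0$, and by (F3),
$$\dim V\le q\binom{J+d}d\le q(2eJ/d)^d\le qe^\ell(2e^{-7})^d\le4e^{-6}n\le n/64.$$

In all three cases, (ii) and Theorem 4(2) show that $\Pi Q_i(\mathbb B)$ has width and radius $\lesssim\eta\sqrt n$.

We run the walk of Theorem 3 with $\zeta=n^{-s-1}$ and with threshold zero on $\bar v$ and on a basis of $V$. These constraints use at most $n/32$ of the budget $n/16$. They ensure that
$$\langle\chi,\phi_i(x)\rangle=\langle\chi,\Pi Q_i(x)\rangle+\langle\chi,h_i(x)\rangle.\tag{4}$$

**Bound on the remainder when $K\le e^7d^2$:** We add no further constraints. The set $h_i(\mathbb B)$ has radius at most $\eta\sqrt n$. We claim that its width is $\lesssim\eta\sqrt{nD}$.

Let $X$ be the matrix with rows $p_j$. The set $h_i(\mathbb B)$ is an $\eta K$-Lipschitz image of the ellipsoid $X\mathbb B$. The semi-axes $\sigma_1,\dots,\sigma_d\ge0$ of this ellipsoid satisfy $\sum_j\sigma_j^2\le n$.

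If $K^2\le d$, then $K=k$ and $K^2\lesssim D$. Theorem 4(2) bounds the width by $\eta K\,\mathbb E\|X^Tg\|\le\eta K\sqrt n$, as claimed.

If $K^2>d$, regard the ellipsoid as a subset of $\mathbb R^d$. Its $r/2$-neighborhood lies in the ellipsoid with semi-axes $(2\sigma_j^2+r^2/2)^{1/2}$. Comparing volumes, it has an $r$-net of size at most
$$\prod_j(2+8\sigma_j^2/r^2)^{1/2}\le\big(2+8n/(dr^2)\big)^{d/2}.$$
By Theorem 4(3),
$$G(h_i(\mathbb B))\lesssim\eta\sqrt n\int_0^1\sqrt{d\ln\Big(2+\frac{8K^2}{d\theta^2}\Big)}\,d\theta\lesssim\eta\sqrt{nd\ln(1+K^2/d)}.$$
Either $K=k$, or $k=d$ and $K\le e^7d^2$. In both cases $d\ln(1+K^2/d)\lesssim D$, which proves the claim.

**Bound on the remainder when $K>e^7d^2$:** Now $\ell>8d$, so $\Pi\phi_i=\Pi h_i$ and $D=d\ln(1+d)$. By (F3),
$$q(K/d)^d=qe^{\ell-d}\le2n.\tag{5}$$

For $0\le r\le r_0=\lceil\log_2K\rceil$, let $\pi_r$ round each coordinate toward zero to a multiple of $2^{-r}/(K\sqrt d)$. Then $\pi_r\mathbb B\subset\mathbb B$, $\|x-\pi_rx\|\le2^{-r}/K$, and $\pi_{r-1}\pi_r=\pi_{r-1}$. For each $i$, add the following constraint vectors:

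- at level $0$, the vectors $\Pi\phi_i(y)$ for $y\in\pi_0\mathbb B$;
- at level $r\ge1$, the vectors $\Pi\phi_i(y)-\Pi\phi_i(\pi_{r-1}y)$ for $y\in\pi_r\mathbb B$.

By (i), the vectors at level $r$ have norm at most $2^{1-r}\eta\sqrt n$. By (5), their number is at most
$$q(3\cdot2^rK\sqrt d)^d\le2n(3\cdot2^rd^{3/2})^d.$$
Give them the threshold $\lambda_r$ defined by
$$\lambda_r^2/16=d\ln(3\cdot2^rd^{3/2})+(r+7)\ln2.$$
Together they use at most $\sum_r2n\,2^{-r-7}\le n/32$ of the budget, so Theorem 3 applies. Moreover, $3\cdot2^{r_0}d^{3/2}\le K^2\le(K/d)^4$. By (5), each level has at most $(2n)^5$ constraints, and the running time is polynomial.

Telescoping over the levels gives, for every $i$ and $x$,
$$|\langle\chi,h_i(\pi_{r_0}x)\rangle|\le\eta\sqrt n\sum_r2^{1-r}\lambda_r\lesssim\eta\sqrt{nD}.\tag{6}$$
The difference $h_i(x)-h_i(\pi_{r_0}x)$ lies in
$$T_i=\{h_i(x)-h_i(x'):x,x'\in\mathbb B,\ \|x-x'\|\le K^{-2}\}.$$
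This set has radius at most $\eta\sqrt n/K$. For $0<\theta\le1$, it is covered by $(5K^2/\theta)^{2d}$ balls of radius $\theta\eta\sqrt n/K$. Theorem 4(3) gives $G(T_i)\lesssim\eta\sqrt{nd\ln K}/K\lesssim\eta\sqrt{nD}$.

**Combining the estimates:** Apply Theorem 4(1), with failure probability $\delta/(2q)$, to each set $\Pi Q_i(\mathbb B)$. Apply it also to each $h_i(\mathbb B)$ in the first case, and to each $T_i$ in the second. All these sets have width $\lesssim\eta\sqrt{nD}$ and radius $\lesssim\eta\sqrt n$. The lemma follows from (4), together with (6) in the second case. ∎

**Theorem 9 (Upper bound for a neuron or a layer).** Let $\phi\in\Phi_s$, let $P\subset\mathbb B$ be finite, and let $w_1,\dots,w_q:P\to\mathbb R$. Put $t=\sum_p\max_i|w_i(p)|$, and use the parameters (1) at $z=m/q$.

Algorithm 1 runs in expected polynomial time and returns a set with $|C|\le m$. No weight changes sign, and $\sum_p\max_i|u_i(p)|\le t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
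$$\max_{i\in[q]}\sup_{x\in\mathbb B}\Big|\sum_{p\in P}(w_i(p)-u_i(p))\phi(p^Tx)\Big|\lesssim\frac t{K^s}\sqrt{\frac{D+\ln(q/\delta)}m}.$$
Consequently, for all $m,d\ge1$,
$$\sup_{\phi\in\Phi_s}\mathrm{err}_\phi(m,d)\asymp\mathcal E_s(m,d).$$

*Proof.* Scale so that $t=1$. If $m<128$, the error is at most $1$, and the claim follows from (F1). Assume $m\ge128$.

**One round:** Since $\chi\perp\bar v$, the sum of $v$ never increases, and $v$ stays non-negative. Each of the $n$ lightest points carries at most a fraction $1/(n'-n+1)\le1/n$ of this sum. Hence $|c_{ij}|\le1$, and Lemma 8 applies.

Multiplying the weights by $1+\chi_j$ changes each output by at most $1/n$ times the bound of Lemma 8. Setting the nearly vanishing weights to zero changes it by at most $\zeta$ more. By (F1), $\zeta\lesssim K(n/q)^{-s}n^{-1/2}$.

Allow failure probability $\delta m/(8n')$ in this round. Since $n\ge m/2$, fact (F2) lets us replace the parameters at $n/q$ by those at $m/q$. The error of the round is then
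$$\lesssim K^{-s}\sqrt{\frac{D+\ln(q/\delta)+\ln(8n'/m)}{n'}}\lesssim K^{-s}\sqrt{\frac{D+\ln(q/\delta)}m}\,\Big(\frac m{n'}\Big)^{1/4}.$$

**All rounds:** Each round removes at least $n'/8$ points. Listed from last to first, the support sizes therefore satisfy $n'_j\ge(8/7)^jm$ for $j=0,1,\dots$. There are $O(\log|P|)$ rounds, their conditional failure probabilities sum to at most $\delta$, and their errors are dominated by a geometric series. This proves the error bound.

For the last statement, take $q=1$ and $\delta=1/2$, and combine with Theorem 7. ∎

For Lipschitz activations, we restate the result as a size bound.

**Corollary 10 (Optimal size).** Let $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. Let $m^*$ be the least $m\ge1$ such that $\mathrm{err}_\phi(m,d)\le\varepsilon$ for all $\phi\in\Phi_1$. Up to absolute constants,
$$m^*\asymp\begin{cases}\varepsilon^{-2},&L\le\sqrt d,\\[3pt]\dfrac{d\ln(1+L^2/d)}{L^2}\;\varepsilon^{-2},&\sqrt d\le L\le d,\\[9pt]\dfrac{\ln(1+d)}d\;\varepsilon^{-2d/(d+2)},&L\ge d.\end{cases}$$

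*Proof.* Let $m_0$ be the right side rounded up, and use (1) at $z=m_0$.

If $L\le d$, then $\ln(2m_0)\asymp L$. Since $\ln(m_0/d)\le\ell\le\ln(2m_0)+1$, we get $1+\ell^2/d\asymp1+L^2/d$ and $K\asymp k\asymp\ell$. If $L\ge d$, then $\ell\gtrsim d$, so $k\asymp d$ and $K\asymp d\,m_0^{1/d}$. In both cases, substitution gives $\mathcal E_1(m_0,d)\asymp\varepsilon$.

By (F2), $\sqrt m\,\mathcal E_1(m,d)$ is non-increasing in $m$. Theorem 9 therefore gives $m^*\asymp m_0$. ∎

### D. From Dense Layers to Channels

The reduction in [1] from channel pruning to layer pruning applies to Theorem 9. Suppose that the next convolutional layer has $q$ channels and kernels with $r$ spatial positions. Each of its pre-activations has the form
$$\sum_{j=1}^r\sum_{p\in P}w_{ij}(p)\,\phi(p^Tx_j),$$
where $P$ is the set of current filters and the $x_j\in\mathbb B$ are input patches.

Run Algorithm 1 on the $qr$ weight functions $w_{ij}$. The same $m$ filters then serve every channel and every location, with error at most $r$ times the bound of Theorem 9.

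### E. The ReLU and Binary Activations

Lemma 6 also applies to fixed activations, at a small loss. Let $\mathrm{bin}(r)=\mathbf 1[r\ge0]$, and use (1) at $z=m$.

**Theorem 11.** There is an absolute constant $C_1$ such that the following hold.

1. If $d\ge C_1\ln(2m)$, then
$$\frac{\mathcal E_1(m,d)}{\ln^{1/4}(2m)}\lesssim\mathrm{err}_{\mathrm{ReLU}}(m,d)\lesssim\mathcal E_1(m,d).$$
2. If $m\ge d\ge C_1\ell$, then $\mathrm{err}_{\mathrm{bin}}(m,d)\gtrsim\ell^{-1/4}\sqrt{d/m}$.

*Proof.* The upper bound is Theorem 9. The two lower bounds share a construction. Its parameters are integers $k_0,d_0,N$ and a real number $R$, with $k_0$ above a large absolute constant and
$$k_0\le d_0\le d-1,\qquad1\le R\le\sqrt{k_0},\qquad\rho:=8\sqrt{k_0}\le N\le e^{k_0/16}.\tag{7}$$

**The clusters:** Choose $N$ centers $b\in\{\pm8\}^{k_0}\subset\mathbb R^{d_0}$ with $|b^Tb'|\le\rho^2/2$ for $b\ne b'$. They exist because a random pair violates this with probability at most $2e^{-k_0/8}$. For each $b$, choose a $1/2$-separated set of $M=\lceil(2R)^{d_0-1}\rceil$ vectors $y\in\mathbb R^{d_0}$ with $y\perp b$ and $\|y\|\le R$.

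Fix a smooth probability density $\lambda$ supported in $[1,2]$, and let $\Psi(r)=\int\lambda(\theta)\cos(\theta r)\,d\theta$. This is a Schwartz function with $\Psi(0)=1$ and $\Psi<1$ elsewhere. Set
$$\psi_{b,y}=\Psi(g^T(b+y)).$$
For $\xi=b+y$ and $\xi'=b'+y'$ in different clusters, the bound $R\le\rho/8$ gives
$$\|\theta\xi+\theta'\xi'\|\ge\tfrac\rho2\sqrt{\theta^2+\theta'^2}\qquad(\theta,\theta'\in\mathbb R).\tag{8}$$

**Condition (a):** The density of $g^T\xi$ is $O(1/\rho)$. By (8), the joint density of $(g^T\xi,g^T\xi')$ is $O(1/\rho^2)$. So the expectation in (a) is $O(N/\rho+N^2/\rho^2)=O(N^2/\rho^2)$. Thus (a) holds with $\sigma^2\asymp1/\rho$.

**Condition (b):** With probability at least $1/2$, both $|g^T(y-y')|\ge1/4$ and $|g^Ty|\le\rho$. The variable $g^Tb$ has variance $\rho^2$ and is independent of $(g^Ty,g^Ty')$.

Choose a constant $r_1\in(0,1/8)$ with $\min_{|r|\le r_1}\Psi>\sup_{|r|\ge1/8}\Psi$. Given the event above, $|g^T(b+y)|\le r_1$ with probability $\gtrsim1/\rho$, and then $|g^T(b+y')|\ge1/8$. Thus (b) holds with an absolute $\kappa$. Let $c=c(\kappa)$.

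**Condition (c):** Expand $\Psi$ in cosines and use (8). Each correlation between different clusters is at most $e^{-\rho^2/4}=e^{-16k_0}$. Since $N\le e^{k_0/16}$, condition (c) holds for large $k_0$.

**The neurons:** Let $S$ be diagonal, with first $k_0$ entries $\sqrt{k_0}$ and remaining entries $\sqrt{d_0}$. Put $B=\sqrt{3/c}$ and $p=(S^{-1}g,1)/B$, so that $\Pr[\|p\|>1]\le c$. Then $g^T\xi-r=p^Tx$ for $x=B(S\xi,-r)$, and $\|x\|\lesssim k_0+R\sqrt{d_0}+|r|$. Moreover,
$$\Psi(v)=\int\Psi''(r)\,\mathrm{ReLU}(v-r)\,dr=\int\Psi'(r)\,\mathrm{bin}(v-r)\,dr.$$
Normalize each $x$ to unit length and use homogeneity. This gives the representation required by Lemma 6, with $\Gamma\lesssim k_0+R\sqrt{d_0}$ for ReLU and $\Gamma\lesssim1$ for the binary activation.

**Choice of parameters:** Take $N=\lceil m/(c\ln M)+\rho\rceil$. If (7) holds and $\rho\ln M\lesssim m$, then Lemma 6 gives error
$$\gtrsim\Gamma^{-1}k_0^{-1/4}\sqrt{\ln M/m}.\tag{9}$$
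In each of the following choices, (7) holds if the absolute constant $C_2$ is large enough and $C_1$ is large in terms of $C_2$.

For part 1, take $k_0=\lceil C_2\ln(2m)\rceil$, $d_0=\min\{d-1,k_0^2\}$ and $R=k_0/\sqrt{d_0}$. Then
$$\Gamma\lesssim k_0,\qquad\ln M\asymp d\ln(1+k_0^2/d),\qquad\rho\ln M\lesssim k_0^{5/2}\lesssim m.$$
Since $k_0\lesssim\ell+\ln(2d)$, we have $k_0^2/d\lesssim1+\ell^2/d$. Also $K=k=\ell$. Therefore $\ln M/k_0^2\gtrsim D/K^2$, and (9) gives the claim.

For part 2, take $k_0=\lceil C_2\ell\rceil$, $d_0=d-1$ and $R=1$. Then $\ln M\asymp d$ and $\rho\ln M\lesssim d\sqrt\ell\lesssim m$, so (9) again gives the claim. ∎

## IV. Conclusion

We determined the optimal error of data-independent neuron pruning over each class $\Phi_s$, jointly in the coreset size and the dimension, and gave a polynomial-time algorithm that attains it. The results are worst-case statements about one layer, and we have not evaluated the algorithm experimentally. We leave open the factor $\ln^{1/4}(2m)$ between the two bounds for ReLU, and the optimal dependence on the number $q$ of outputs.
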